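# Convergence of Independent RL for Cooperative-Competitive Agents: A Linear-Iteration Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Zaman, Koppel, Laurière and Başar on Multi-player Receding-horizon Natural Policy Gradient (MRNPG). The theorem says that, in a linear-quadratic mean-field type game, $O(\log(1/\epsilon))$ updates per time-step with gradient errors $O(\epsilon)$ recover the Nash gains to accuracy $O(\epsilon)$. We compare the iterates directly with the equilibrium. The error then follows a perturbed linear contraction, and one scalar inequality controls both the inner loop and the propagation of errors through time. In the original model, the proof needs neither the diagonal dominance nor the invertibility hypothesis. The same argument covers $N$-player games with arbitrary system matrices under a dominance condition with constant $N/8$, which is sharp.

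## 1. Introduction

In multi-agent reinforcement learning (RL), each learner's objective moves as the others update their policies. Gradient methods can therefore miss a Nash equilibrium (NE) even in linear-quadratic (LQ) games [2]. Zaman, Koppel, Laurière and Başar [1] proposed MRNPG for LQ games among large teams, with cooperation inside each team. The teams learn one time-step at a time, starting from the last. The main result, [1, Theorem 4.6], is that this procedure reaches the NE at a linear rate, up to the gradient error.

**The original proof** has two parts. The first uses a Polyak-Łojasiewicz (PL) inequality and a sum of cost gaps to show convergence to a *local* equilibrium at each time-step. The second compares the local equilibria with the true one through a perturbation analysis of coupled Riccati equations, which involves three families of gains and value matrices. This leads to the question:

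<p align="center"><i>Can the iterates be compared directly with the Nash equilibrium?</i></p>

They can, and our **contributions** are the following.

- We prove the main theorem of [1] by a single backward induction (Theorem 4.2). It uses no PL inequality, cost gaps or Riccati perturbation bounds. Convergence to the local equilibria comes out as a by-product.
- We observe that the stage matrix of the model in [1] is block triangular (Lemma 2.1). This removes two hypotheses from the theorem.
- As a separate complement, we treat arbitrary system matrices and find the best constant in the dominance condition (Section 5).

The whole proof of the main theorem is in Appendices A–C and uses no result of [1].

**Related Work.** The equilibrium equations are classical [3]. The gradient formula goes back to [4] for one player and appears for finite-horizon games in [5]. Receding-horizon policy gradient for the regulator, with its backward propagation of errors, is due to Zhang and Başar [6]. The game, its splitting into two LQ games, and the algorithm come from [1].

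Our tools are also standard. Chasnov et al. [7] study gradient play with unequal learning rates through the game Jacobian. Shrinking the off-diagonal part of a triangular matrix by diagonal scaling is a textbook device [8, Lemma 5.6.10]. The weighted monotonicity in Section 5 is Rosen's [9].

**The recent paper of Thömmes et al. [10]** is close in method. For gradient flows in infinite-horizon LQ games, it derives local stability from weighted monotonicity or from scaled block dominance. It also shows instability when a symmetric game Hessian has a negative eigenvalue, which is the mechanism in our Proposition 5.2. Here the horizon is finite, the updates are discrete and inexact, and convergence is global.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_S^2=x^\top Sx$, and $\sigma(S)$ for the least eigenvalue of a symmetric matrix $S$. Superscripts $i,j\in\{1,\dots,N\}$ index teams. A gain with no team index is the vertical stack of the teams' gains.

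## 2. Setup & Equilibrium Structure

**The Mean-Field Type Game.** We use the model of [1, Section 2]. The state $x_t\in\mathbb R^{mN}$ and each control $u^i_t\in\mathbb R^{pN}$ have one block for each of the $N$ populations. Starting from $x_0=\omega^0_0+\omega_0$,

$$x_{t+1}=A_tx_t+\bar A_t\bar x_t+\sum_i\big(B^i_tu^i_t+\bar B^i_t\bar u^i_t\big)+\omega^0_{t+1}+\omega_{t+1}.$$

The noises are independent centered Gaussians, and $\bar x_t,\bar u^i_t$ are conditional means given the common noise $\omega^0$. Team $i$ minimizes

$$\mathbb E\Big[\sum_{t=0}^{T}\big(\|x_t-\bar x_t\|^2_{Q^i_t}+\|\bar x_t\|^2_{\bar Q^i_t}\big)+\sum_{t=0}^{T-1}\big(\|u^i_t-\bar u^i_t\|^2_{R^i_t}+\|\bar u^i_t\|^2_{\bar R^i_t}\big)\Big],$$

where $Q^i_t,\bar Q^i_t\succeq0$ and $R^i_t,\bar R^i_t\succ0$. By their definition in [1], the matrices have the following block structure.

> **(B)** The matrices $A_t,\bar A_t,B^i_t,\bar B^i_t,R^i_t,\bar R^i_t$ are block diagonal, and $Q^i_t,\bar Q^i_t$ vanish outside block $(i,i)$.

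**Two LQ Games.** Put $y_t=x_t-\bar x_t$ and $v^i_t=u^i_t-\bar u^i_t$. Then

$$y_{t+1}=A_ty_t+\sum_iB^i_tv^i_t+\omega_{t+1}.$$

The problem splits into an LQ game in $y$, with data $(A,B^i,Q^i,R^i)$, and an LQ game in $\bar x$, with data $(A+\bar A,B^i+\bar B^i,\bar Q^i,\bar R^i)$. Both have the structure (B), and the algorithm treats them separately. We write everything for the first game. Each statement and proof applies unchanged to the second, whose gains are denoted $\bar K^i_t$.

**Nash Gains.** For a stacked gain $X$ and matrices $P=(P^1,\dots,P^N)$, define

$$L_t(X)=A_t-\sum_jB^j_tX^j,\qquad G^i_t(X,P)=R^i_tX^i-(B^i_t)^\top P^iL_t(X).\tag{1}$$

The policies $v^i_t=-K^i_ty_t$ have the positive semidefinite value matrices

$$P^i_T=Q^i_T,\qquad P^i_t=Q^i_t+(K^i_t)^\top R^i_tK^i_t+L_t(K_t)^\top P^i_{t+1}L_t(K_t).\tag{2}$$

The Nash gains $K^*$, with value matrices $P^*$, are defined by the coupled Riccati equations

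$$G^i_t(K^*_t,P^*_{t+1})=0\qquad\text{for all }i,t.\tag{3}$$

Since $G_t$ is affine in $X$, this gives

$$G_t(X,P^*_{t+1})=\Phi_t(X-K^*_t),\qquad \Phi^{ij}_t:=\delta_{ij}R^i_t+(B^i_t)^\top P^{i*}_{t+1}B^j_t.\tag{4}$$

These gains form an NE by the usual completion of squares. If the other teams use $K^*$, the cost of team $i$ telescopes to a constant plus $\mathbb E\sum_t\|v^i_t+K^{i*}_ty_t\|^2_{\Phi^{ii}_t}$, because the cross terms vanish by (3).

Call block $i$ of team $i$'s control its *own input*, and call its other blocks *cross inputs*.

**Lemma 2.1.** *Under (B), equations (3) have a unique solution. If all own inputs are listed before all cross inputs, then*

$$\Phi_t=\begin{pmatrix}H_1&C\\0&H_2\end{pmatrix},\tag{5}$$

*where $H=\operatorname{diag}(H_1,H_2)$ is the matrix $\operatorname{diag}(\Phi^{11}_t,\dots,\Phi^{NN}_t)\succ0$ written in this order. In particular, $\Phi_t$ is invertible.*

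The proof is in Appendix A. The zero block reflects the fact that a team pays for its cross inputs but gains nothing from them at equilibrium.

## 3. The Receding-horizon NPG Algorithm (MRNPG)

**Stage Costs.** At time-step $t$, the gains $K_{t+1},\dots,K_{T-1}$ have been learned and are frozen, and so is $P_{t+1}$. Let $J^i_t(X)$ be the expected cost of team $i$ from time $t$ onward when $K_t=X$ and $y_t\sim\mathcal N(0,\Sigma_y)$, for a chosen $\Sigma_y\succ0$. By (2),

$$J^i_t(X)=\operatorname{Tr}\Big[\big((X^i)^\top R^i_tX^i+L_t(X)^\top P^i_{t+1}L_t(X)\big)\Sigma_y\Big]+\text{const}.$$

This is a strictly convex quadratic in $X^i$, with gradient $2G^i_t(X,P_{t+1})\Sigma_y$. The equilibria of these stage costs, called *local-Nash gains*, are therefore the zeros of $G_t(\cdot,P_{t+1})$. The process noise enters only the constant, so the same formulas hold for the finite-population simulation used in [1].

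**The Algorithm.** For $t=T-1,\dots,0$:

1. Set $X_0=0$.
2. For $k=0,\dots,\kappa-1$, each team obtains an estimate $\tilde\nabla^i_k$ of $\nabla_{X^i}J^i_t(X_k)$ and sets $X^i_{k+1}=X^i_k-\eta^i_k\tilde\nabla^i_k\Sigma_y^{-1}$.
3. Freeze $K_t=X_\kappa$.

Write $\xi^i_k=\tilde\nabla^i_k-\nabla_{X^i}J^i_t(X_k)$ for the gradient error, and let $D_k=\operatorname{diag}(\eta^1_kI,\dots,\eta^N_kI)$. The joint update is

$$X_{k+1}=X_k-2D_kG_t(X_k,P_{t+1})-D_k\xi_k\Sigma_y^{-1}.\tag{6}$$

## 4. Reaching the Nash Equilibrium

The learning rates may vary with the team, the iteration and the time-step, subject to

$$0<\underline\eta\le\eta^i_k\le\frac1{2\|\Phi^{ii}_t\|}.\tag{7}$$

Set $\sigma_R=\min_{i,t}\sigma(R^i_t)$ and $\alpha=\underline\eta\,\sigma_R\in(0,\tfrac12]$. When the two LQ games share their rates, we impose (7) for both and take the minimum defining $\sigma_R$ over both.

**Lemma 4.1** (Contraction). *Under (B) and (7), for each $t$ there is an invertible matrix $W$, depending only on the model and $\underline\eta$, such that*

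$$\|W(I-2D_k\Phi_t)W^{-1}\|\le1-\alpha\qquad\text{for all }k.\tag{8}$$

The proof, in Appendix B, rescales the own inputs in (5). We can now state the main result.

**Theorem 4.2.** *Consider the game of Section 2 with learning rates satisfying (7), and fix $c_0\ge0$. There are $c_1,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. If all gradient errors satisfy $\|\xi^i_k\|\le c_0\epsilon$ and*

$$\kappa\ge\frac2\alpha\log\frac1\epsilon,$$

*then the output of MRNPG satisfies*

$$\max_{i,t}\|K^i_t-K^{i*}_t\|\le c_1\epsilon,\qquad\max_{i,t}\|\bar K^i_t-\bar K^{i*}_t\|\le c_1\epsilon.$$

*Moreover, at each time-step the local-Nash gains exist, are unique, and lie within $c_1\epsilon$ of the output. The constants depend only on the model, the chosen initial covariances, $\underline\eta$ and $c_0$.*

The proof is in Appendix C. It treats the errors in the frozen gains as one more small gradient error, which the contraction absorbs.

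The first assertion contains [1, Theorem 4.6], and the second gives the inner-loop guarantee [1, Theorem 4.5] along the run of the algorithm. As in those theorems, gradient accuracy is a hypothesis. Our argument is pathwise, so the errors may be random, biased and dependent.

Condition (7) is no more restrictive than the one in [1, Appendix B]. That proof also uses a positive least rate. Its upper bound is at most $1/(2h^2+1)\le1/(2\sqrt2\,h)$, where $h$ is the norm of the team's diagonal block of the stage matrix.

## 5. Analysis of Coupled Games

This section is not needed for Theorem 4.2. The argument in [1] does not invoke (B), and relies instead on the condition [1, Assumption 4.3]

$$\sigma(R^i_t)\ge\sqrt{2m(N-1)}\;\gamma_t^2\,\|P^{i*}_{t+1}\|,\qquad\gamma_t:=\max_j\|B^j_t\|.\tag{9}$$

It is therefore natural to ask what holds for arbitrary system matrices. Appendix C needs only (8), bounded rates and the invertibility of $\Phi_t$, so it suffices to replace Lemma 4.1.

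**Theorem 5.1.** *Consider an LQ game with arbitrary $A_t$, $B^i_t$, $Q^i_t\succeq0$ and $R^i_t\succ0$. Suppose that (3) has a solution with*

$$\sigma(R^i_t)>\frac N8\,\gamma_t^2\,\|P^{i*}_{t+1}\|\qquad\text{for all }i,t.\tag{10}$$

*Then every $\Phi_t$ is invertible, and there is $\bar\eta>0$, depending only on the model, with the following property. For any fixed rates $\eta^i_k=\eta^i\in(0,\bar\eta]$, inequality (8) holds with some $W$ and some $\alpha\in(0,\tfrac12]$. Hence the conclusions of Theorem 4.2 hold for this game, with this $\alpha$ and with constants depending also on the rates.*

The proof is in Appendix D. Fixed rates $\eta^i$ are also the case analyzed in [1, Appendix B]. Condition (9) implies (10) whenever $N^2<128m(N-1)$, which holds for $2\le N\le128m-2$. The next result shows that $N/8$ cannot be lowered.

**Proposition 5.2.** *Let $N$ be even and $0<r<N/8$. There is an LQ game with $T=1$, a two-dimensional state, $R^i_0=r$, $\gamma_0=\|P^{i*}_1\|=1$ and $\Phi_0$ invertible, in which MRNPG with exact gradients diverges for every common learning rate $\eta>0$.*

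The example is in Appendix E. For $m\ge2$ and even $N\ge128m$, we may take $r=\sqrt{2m(N-1)}$, so that (9) holds. The example violates (B), so it does not contradict the theorem of [1]. It does show that a proof for all $N$ cannot rest on (9) and invertibility alone. The step affected in [1, Appendix B] is the summation over teams, which produces a factor $(N-1)^2$ where $m(N-1)$ is written. Theorem 4.2 establishes the statement for every $N$ in the original model.

## 6. Conclusion

The convergence of MRNPG follows from three facts. The natural gradient is affine in the current gains, the resulting linear update contracts in a weighted norm, and the value matrices are polynomials in the later gains. As in [1], the constants may grow exponentially with the horizon. Finding conditions that make them uniform in $T$ is a natural next question.

# Appendix

## A. Proof of Lemma 2.1 [Triangular structure]

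We show by backward induction that $P^{i*}_t$ is uniquely determined and vanishes outside block $(i,i)$. For $t=T$ this is part of (B). Assume it for $t+1$.

The matrices $B^j_t$ are block diagonal, so $(B^i_t)^\top P^{i*}_{t+1}B^j_t$ also vanishes outside block $(i,i)$. Hence $\Phi^{ii}_t\succeq R^i_t\succ0$ is block diagonal. For $j\ne i$, the only possibly nonzero block of $\Phi^{ij}_t$ lies in the rows of team $i$'s own input and the columns of a cross input of team $j$. This proves (5). Thus $\Phi_t$ is invertible, and (3) has exactly one solution at time $t$.

The gains

$$K^{i*}_t=(\Phi^{ii}_t)^{-1}(B^i_t)^\top P^{i*}_{t+1}A_t$$

vanish outside block $(i,i)$. They therefore satisfy $\Phi^{ij}_tK^{j*}_t=0$ for $j\ne i$, so they are that solution. Now $L_t(K^*_t)$ is block diagonal, and each of the three terms of $P^{i*}_t$ in (2) vanishes outside block $(i,i)$. ∎

## B. Proof of Lemma 4.1 [Contraction]

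Use the ordering in (5). Choose $\theta>0$ with $\theta\|C\|\le\alpha\sigma_R$, and let $W=\operatorname{diag}(\theta I,I)$. Conjugation by $W$ fixes $D_k$ and $H$, and replaces $C$ by $\theta C$.

By (7), each symmetric matrix $I-2\eta^i_k\Phi^{ii}_t$ has its eigenvalues in $[0,1-2\alpha]$, and $2\|D_k\|\le1/\sigma_R$. Therefore

$$\|W(I-2D_k\Phi_t)W^{-1}\|\le\|I-2D_kH\|+2\theta\|D_k\|\|C\|\le(1-2\alpha)+\alpha.\qquad∎$$

## C. Proof of Theorem 4.2 [Convergence of MRNPG]

Take $\epsilon\le1$. Implied constants depend only on the quantities listed in the theorem, and in particular not on $\epsilon$, $k$ or $\kappa$.

We use backward induction on $t$. Assume that $K_s-K^*_s=O(\epsilon)$ for $t<s<T$, which is vacuous for $t=T-1$. By (2), $P_{t+1}$ is a fixed polynomial in these gains. Polynomials are Lipschitz on bounded sets, so

$$\Delta^i:=P^i_{t+1}-P^{i*}_{t+1}=O(\epsilon).$$

By (1) and (4), for every $X$,

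$$G^i_t(X,P_{t+1})=\big[\Phi_t(X-K^*_t)\big]^i-(B^i_t)^\top\Delta^iL_t(X).\tag{11}$$

Let $E_k=X_k-K^*_t$. Since $L_t$ is affine, $\|L_t(X_k)\|=O(1+\|E_k\|)$. The rates are bounded and $\xi_k=O(\epsilon)$, so substituting (11) into (6) gives

$$E_{k+1}=(I-2D_k\Phi_t)E_k+O\big(\epsilon(1+\|E_k\|)\big).$$

Put $e_k=\|WE_k\|$. By (8), there is a constant $c>0$ such that

$$e_{k+1}\le(1-\alpha)e_k+c\epsilon(1+e_k)\le(1-\alpha/2)e_k+c\epsilon,$$

where the second inequality holds once $\epsilon\le\alpha/(2c)$. Iterating from $e_0=\|WK^*_t\|$,

$$e_\kappa\le\exp(-\alpha\kappa/2)\,e_0+\frac{2c\epsilon}{\alpha}\le\Big(\|WK^*_t\|+\frac{2c}\alpha\Big)\epsilon.$$

Thus $K_t-K^*_t=O(\epsilon)$, which closes the induction. Only $T$ smallness conditions on $\epsilon$ were imposed.

For the last assertion, (11) shows that the affine map $G_t(\cdot,P_{t+1})$ has linear part $\Phi_t+O(\epsilon)$ and value $O(\epsilon)$ at $K^*_t$. For small $\epsilon$, its linear part has an inverse of norm at most $2\|\Phi_t^{-1}\|$. It therefore has a unique zero, which is within $O(\epsilon)$ of $K^*_t$ and hence of $K_t$. ∎

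## D. Proof of Theorem 5.1 [Arbitrary system matrices]

Fix $t$ and suppress time indices. Put

$$\sigma_i=\sigma(R^i),\qquad S^i=P^{i*}/\sigma_i\succeq0,\qquad\lambda=\max_i\|S^i\|,\qquad\mu=1-\tfrac N8\lambda\gamma^2.$$

By (10), $\mu>0$. For a stacked vector $u$, let $z^i=B^iu^i$ and $\bar z=\frac1N\sum_jz^j$. Polarization gives

$$8(z^i)^\top S^i\bar z=\|z^i+2\bar z\|^2_{S^i}-\|z^i-2\bar z\|^2_{S^i}\ge-\lambda\|z^i-2\bar z\|^2.$$

Expanding the squares shows that $\sum_i\|z^i-2\bar z\|^2=\sum_i\|z^i\|^2\le\gamma^2\|u\|^2$. Consequently

$$\sum_i\frac{(u^i)^\top(\Phi u)^i}{\sigma_i}\ge\|u\|^2+N\sum_i(z^i)^\top S^i\bar z\ge\mu\|u\|^2.\tag{12}$$

In particular, $\Phi$ is invertible.

Suppose that $\eta^i\le\mu\sigma_i/(2\|\Phi\|^2)$ for all $i$. Set $W=\operatorname{diag}\big((\sigma_i\eta^i)^{-1/2}I\big)$ and $\alpha=\mu\min_i\sigma_i\eta^i\le\frac12$. By (12),

$$\begin{aligned}\|W(I-2D\Phi)u\|^2&=\|Wu\|^2-4\sum_i\frac{(u^i)^\top(\Phi u)^i}{\sigma_i}+4\sum_i\frac{\eta^i}{\sigma_i}\|(\Phi u)^i\|^2\\&\le\|Wu\|^2-2\mu\|u\|^2\le(1-2\alpha)\|Wu\|^2.\end{aligned}$$

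Since $1-2\alpha\le(1-\alpha)^2$, this proves (8). Take the least rate bound and the least $\alpha$ over all time-steps, and apply Appendix C. ∎

## E. Proof of Proposition 5.2 [Sharpness]

Let $s_i=(-1)^i$. Take scalar controls, $A_0=I_2$, $Q^i_0=0$, $R^i_0=r$, and

$$B^i_0=\frac12\begin{pmatrix}-1\\ \sqrt3\,s_i\end{pmatrix},\qquad q_i=\frac12\begin{pmatrix}1\\ \sqrt3\,s_i\end{pmatrix},\qquad Q^i_1=q_iq_i^\top.$$

Both vectors have unit length, and $q_i^\top B^j_0=(3s_is_j-1)/4$. Hence, with $\mathbf 1$ the all-ones vector,

$$\Phi_0=rI+\tfrac18\big(3ss^\top-\mathbf 1\mathbf 1^\top\big).$$

Put $\beta=N/8-r>0$. Since $s\perp\mathbf 1$, this matrix has eigenvalue $-\beta$ on $\mathbf 1$, eigenvalue $r+3N/8$ on $s$, and eigenvalue $r$ on their orthogonal complement. It is therefore invertible.

By (3), row $i$ of $\Phi_0K^*_0$ is $(B^i_0)^\top Q^i_1=\frac12q_i^\top$. The first column of $K^*_0$ is thus $-\mathbf 1/(4\beta)$. With exact gradients, (4) and (6) give

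$$X_k-K^*_0=-(I-2\eta\Phi_0)^kK^*_0.$$

The first column of this matrix is $(1+2\eta\beta)^k\,\mathbf 1/(4\beta)$, which is unbounded in $k$. ∎

Padding with zeros and taking $R^i_0=rI$ gives the same example in any larger state or control dimension.
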